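# Decoding Untrusted Forecasts: Predictive Control When Most Predictions Are Corrupted

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receding-horizon predictor with window $k$ reports each future parameter $k$ times. We show that this redundancy allows nearly clairvoyant control even when most forecasts are adversarial. In our model, each forecast is independently sound with probability $q$, in which case its error at lead $L$ is at most $r_L$. Otherwise it is arbitrary, and the controller is not told which case holds. We consider time-invariant constrained nonlinear plants whose cost-to-go is strongly convex in the action and has exponentially fading sensitivity to future parameters. Under a nondegeneracy condition and for every fixed $q\le 1/2$, the minimax excess cost per step is $\Theta(\sup_L r_L^2/L)$. One deterministic policy attains this rate without knowing $q$ or $r$. When sound forecasts are exact and $k$ is large, the rate is $\Theta(\ln(1/q)/k)$ for $q\le1/2$ and exponentially small for $q>1/2$. For linear quadratic control with exact sound forecasts, we determine the coefficient of $1/k$. It is a squared Hankel gain times a universal staircase function of $q$, which jumps at $1/2,1/3,1/4,\dots$

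## I. Introduction

Forecasts let Model Predictive Control (MPC) act before a disturbance arrives. With exact forecasts and a regular plant, the gap to the offline optimum shrinks exponentially in the prediction window [3], [5]. A learned forecaster, however, may be accurate on one call and grossly wrong on the next. Its output may also be altered before it reaches the controller.

Li [1] developed Learning-Augmented Control (LAC) for this situation, building on [2]. LAC runs MPC on a mixture of the newest learned forecast and a nominal one, and learns the mixing weight online. That paper is motivated by occasional large errors, and its experiments include an attack on two rounds out of five. Its upper and lower bounds are expressed through the total squared prediction error.

Intermittent failures expose a limit of this design. Lowering the confidence protects against a bad forecast, but it does not recover the information that the forecast should have carried. Even confidences chosen in hindsight can lose a constant amount on every corrupted round, whatever the window (Section V). Yet the missing information is usually present in earlier forecasts. This leads to our question: *how close to the offline optimum can a controller come if only an unknown fraction of its forecasts can be trusted?*

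Majority voting suggests an answer when that fraction exceeds one half. Our main finding is that any positive fraction suffices, provided the trustworthy forecasts are spread over time. To mislead the controller, an attacker must keep a false future plausible for many rounds. When the true parameter is revealed, all forecasts supporting that future are exposed, and the attacker must begin again.

Earlier MPC analyses allow errors that grow with lead time, but charge for the forecast of every round [4], [5]. Xu [6] recently obtained horizon-independent regret against a finite set of policies, for linear systems with strongly convex costs. Here, however, predictive and nominal MPC can both have linear excess cost. Older forecasts are reused to reduce noise and switching costs in [7], [8], and buffered plans cover *detected* packet losses in [9]. A threshold of one half is familiar from secure estimation [10]. Predictions that are independently correct with small probability were studied for other online problems in [11], and lists of size about $1/q$ are central to list-decodable learning [12].

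Our proofs borrow from halving and specialist algorithms [13], [14]. The tree recursion behind our exact constant is a squared-loss relative of the randomized Littlestone dimension [15]. Hankel operators govern regret-optimal control without forecasts [16]. To our knowledge, the minimax cost of control from corrupted overlapping forecasts has not been determined before.

**Contributions.** We propose Decoded Predictive Control (DPC), which votes over stored forecasts and solves one MPC problem per step. Its analysis uses a single potential that accounts for all lead times at once.

- Theorem 1 bounds the excess cost of DPC for every $q$ and every nondecreasing error profile, neither of which DPC knows. It also covers deterministic attacks that leave bounded gaps between accurate forecasts, and it retains a best-of-both-worlds bound for arbitrary forecasts.
- Theorem 2 gives lower bounds for all randomized policies on every plant satisfying Assumptions 1 and 2. For fixed $q\le1/2$, they match Theorem 1 up to constants, uniformly in the window and the profile.
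- Theorem 3 gives the exact asymptotic value for Linear Quadratic Control (LQC) when sound forecasts are exact.

**Table I.** Excess cost per step when sound forecasts are exact, $q\in(0,1)$ is fixed and $k\to\infty$. The constants $D$ and $\beta_N$ are defined in Section IV-B.

| Plant | Policies | Range | Excess cost |
|---|---|---|---|
| Example of Section V | Confidence rules [1], [2] | all $q$ | at least $4(1-q)$ |
| Assumptions 1 and 2 | Minimax | $q>1/2$ | $e^{-\Theta(k)}$ |
| Assumptions 1 and 2 | Minimax | $q\le1/2$ | $\Theta(\ln(1/q)/k)$ |
| LQC | Minimax | all $q$ | $(\beta_{\lfloor1/q\rfloor}D^2/4+o(1))/k$ |

**Notation.** Norms are Euclidean, $\mathbb N=\{0,1,\dots\}$, and $\phi_{t:}=(\phi_t,\phi_{t+1},\dots)$. Unless stated otherwise, $C$ and $c_0$ are positive constants that depend only on the plant, including its uncertainty set. They may change between occurrences. All maps are measurable.

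## II. Preliminaries and Problem Formulation

The plant and the cost of a policy $\pi$ are

$$
x_{t+1}=f(x_t,u_t;\phi_t^\star),\quad u_t\in\mathsf U(x_t),\qquad
J(\pi)=\sum_{t<T}c(x_t,u_t;\phi_t^\star)+c_T(x_T).
$$

The parameters lie in a compact convex set $\Phi\ni0$ of diameter $\gamma>0$. The sequence $\phi^\star$ continues beyond $T$, and $\phi_t^\star$ is revealed at time $t+1$. The costs are bounded, and $J^\star$ is the offline optimum from the given state $x_0\in\mathsf X$.

Each $\mathsf U(x)$ is nonempty, compact and convex, and $f(x,u;\phi)\in\mathsf X$ for all $x\in\mathsf X$, $u\in\mathsf U(x)$ and $\phi\in\Phi$. Thus state and input constraints are allowed and, as in [1], feasibility does not depend on the uncertain parameter.

### A. Preliminaries: MPC, Assumptions, and LQC

**Assumption 1 (Regularity).** There are bounded functions $V$ on $\mathsf X\times\Phi^{\mathbb N}$ and $g$ on $\Phi^{\mathbb N}$ such that

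$$
\mathcal Q(x,u;\phi):=c(x,u;\phi_0)+V(f(x,u;\phi_0);\phi_{1:})
$$

satisfies $\min_{u\in\mathsf U(x)}\mathcal Q(x,u;\phi)=V(x;\phi)+g(\phi)$. The function $\mathcal Q$ is differentiable and $\mu$-strongly convex in $u$, with $\mu>0$. For some $C_0$ and $\theta\in(0,1)$,

$$
\|\nabla_u\mathcal Q(x,u;\phi)-\nabla_u\mathcal Q(x,u;\psi)\|\le C_0\sum_{j\ge0}\theta^j\|\phi_j-\psi_j\|. \tag{1}
$$

This is a time-invariant, gradient form of the perturbation bounds used in [1], [5]. We do not claim that it follows from the hypotheses of [1]. We verify it below for LQC, and in Appendix D for a class of nonlinear input-constrained plants.

Let $u^\star(x;\phi)$ minimize $\mathcal Q$, and define the *advantage*

$$
\mathcal A(x,u;\phi)=\mathcal Q(x,u;\phi)-\mathcal Q(x,u^\star(x;\phi);\phi).
$$

It is nonnegative and bounded. If $\psi_j=0$ for $j\ge k$, dynamic programming identifies $u^\star(x;\psi)$ as the first action of $k$-step MPC with parameters $\psi$ and terminal cost $V(\cdot\,;0)$.

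The next condition is used only for lower bounds.

**Assumption 2 (Nondegeneracy).** There are $j_0\in\mathbb N$, $\sigma>0$ and a segment $\Phi_0\subseteq\Phi$ of positive length such that

$$
\|u^\star(x;\phi)-u^\star(x;\psi)\|\ge\sigma\|\phi_{j_0}-\psi_{j_0}\|
$$

for all $x\in\mathsf X$ and all $\phi,\psi\in\Phi_0^{\mathbb N}$ that differ only in entry $j_0$.

*Linear quadratic control.* Let $f=Ax+Bu+\phi$ and $c=x^\top Qx+u^\top Ru$, with $(A,B)$ stabilizable and $Q,R\succ0$. Take $c_T=x^\top Px$, where $P$ is the stabilizing Riccati solution. Put

$$
W=R+B^\top PB,\qquad K=W^{-1}B^\top PA,\qquad F=A-BK,
$$

$$
v=W^{1/2}(u+Kx),\qquad G_j=-W^{-1/2}B^\top(F^\top)^jP,\qquad y(\phi)=\sum_{j\ge0}G_j\phi_j .
$$

With $V(x;\phi)=x^\top Px+2x^\top\sum_j(F^\top)^{j+1}P\phi_j$, completing the square gives the Bellman equation and

$$
\mathcal A(x,u;\phi)=\|v-y(\phi)\|^2. \tag{2}
$$

The excess cost $J-J^\star$ is exactly the sum of these terms when parameters from time $T$ onward are replaced by zero (see also [2], [4]). Projecting $v_t$ onto a fixed ball containing $y(\Phi^{\mathbb N})$ therefore never increases the cost, so we restrict $v_t$ to that ball.

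Since $F$ is stable, the states then remain bounded and $\|G_j\|=O(\theta^j)$ for some $\theta<1$. Hence Assumption 1 holds. Assumption 2 holds whenever some $G_j$ is nonconstant on $\Phi$.

### B. Problem Formulation

Before acting at time $s$, the controller receives a forecast $(\phi_{\tau|s})_{s\le\tau<s+k}$ and nominal values $(\kappa_{\tau|s})_{s\le\tau<s+k}$, all in $\Phi$. We extend both by zero for $\tau\ge s+k$. The *lead* of $\phi_{\tau|s}$ is $\tau-s+1$.

A *profile* is a nondecreasing sequence $r=(r_L)_{L\ge1}$ in $[0,\gamma]$ with $r_L=\gamma$ for $L>k$. The *exact profile* has $r_L=0$ for $L\le k$. Forecast $s$ is *$r$-accurate* if

$$
\|\phi_{\tau|s}-\phi_\tau^\star\|\le r_{\tau-s+1} \tag{3}
$$

for all $\tau\ge s$.

**Definition 1.** For $q\in(0,1)$, a *$(q,r)$-environment* is any joint law of parameters, forecasts, nominal values and hidden labels with two properties:

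1. Each round is labeled *sound* with probability $q$, independently across rounds.
2. Every sound forecast is $r$-accurate.

The other forecasts may depend on the entire future and on all labels. The minimax excess cost per step is

$$
\Delta(q,r)=\limsup_{T\to\infty}\frac1T\inf_\pi\ \sup_{(q,r)\text{-environments}}\mathbb E[J(\pi)-J^\star],
$$

where $\pi$ ranges over feasible, causal, possibly randomized policies.

Our bounds use the quantity $\Lambda_\alpha(q,r)=\sup_{L\ge1}r_L^2\,w_{q,\alpha}(L)$, where

$$
w_{q,\alpha}(L)=
\begin{cases}
e^{-\alpha qL}+\dfrac{\ln(1/q)}{L+1/q},&q\le1/2,\\[2mm]
e^{-\alpha(2q-1)^2L},&q>1/2.
\end{cases} \tag{4}
$$

The exponential terms account for stretches with unusually few sound forecasts. The remaining term accounts for an attacker who can imitate the sound ones.

## III. Decoded Predictive Control

### A. Sensitivity Analysis

The first lemma reduces control to estimation. Write $\mathcal A_t=\mathcal A(x_t,u_t;\phi^\star_{t:})$.

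**Lemma 1.** Under Assumption 1:

(a) $\big|J(\pi)-J^\star-\sum_{t<T}\mathcal A_t\big|\le C$ along every feasible trajectory.

(b) $\mathcal A(x,u;\phi)\ge\frac\mu2\|u-u^\star(x;\phi)\|^2$.

(c) $\mathcal A(x,u^\star(x;\psi);\phi)\le C\sum_{j\ge0}\theta^j\|\phi_j-\psi_j\|^2$.

The proof is in Appendix A.

### B. Forecast Decoding

At time $t$, the *$(q,r)$-decoder* produces an estimate $\hat\phi_{\tau|t}$ for each target $\tau=t+j$. It returns zero if $j\ge k$. Otherwise it runs one of two procedures.

**Procedure 1 (Batch vote, for $q\le1/2$).**

1. Divide the rounds into consecutive batches of length $b=\lceil1/q\rceil$. Use only batches completed by time $t$.
2. Call forecast $s$ *alive at time $t$* if it satisfies (3) at all target times in $[s,t-1]$.
3. Take as candidates the values $\phi_{\tau|s}$ with $s\le t$ and lead at most $k$. An alive forecast $s$ *supports* a candidate $z$ if $\|\phi_{\tau|s}-z\|\le2r_{\tau-s+1}$.
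4. Let $N_{\mathcal B}(z)$ count the supporters of $z$ in batch $\mathcal B$. Return a candidate maximizing

$$
S(z)=\prod_{\mathcal B}\big(1+N_{\mathcal B}(z)\big).
$$

The product favors support that is spread over time. Batches whose leads all exceed $k$ contribute a constant factor and can be dropped.

For $q>1/2$, we combine the majority-ball estimator [17] with Lepski's selection rule [18].

**Procedure 2 (Majority vote, for $q>1/2$).** Return zero if $t<k$. Otherwise:

1. For $1\le i\le k-j$, consider the values at $\tau$ of the newest $i$ forecasts. Let $z_i$ be one of them that lies within $2r_{j+i}$ of more than half of them, or zero if none does.
2. Set $z_{k-j+1}=0$.
3. Return $z_i$ for the least $i$ such that $\|z_i-z_{i'}\|\le6r_{j+i'}$ for all $i<i'\le k-j+1$.

**Lemma 2.** Let $0<\alpha\le1/16$. In every $(q,r)$-environment and for every $j\ge0$,

$$
\mathbb E\sum_{t<T}\|\hat\phi_{t+j|t}-\phi^\star_{t+j}\|^2\le k\gamma^2+C(j+1)^2e^{\alpha j}\,T\Lambda_\alpha(q,r), \tag{5}
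$$

where $C$ is an absolute constant. If $q\le1/2$, the same bound holds without expectation for any sequence in which every batch contains an $r$-accurate forecast.

The proof is in Appendix B.

### C. Algorithm Description

Fix $\alpha=\min\{1/16,\frac12\ln(1/\theta)\}$. For a level $\xi>0$, define a profile by

$$
r^{q,\xi}_L=\min\Big\{\gamma,\sqrt{\xi/w_{q,\alpha}(L)}\Big\}\quad(L\le k),\qquad r_L^{q,\xi}=\gamma\quad(L>k).
$$

The *pool* $\mathcal P$ consists of the newest learned forecast, the newest nominal values, and the $(q,r^{q,\xi})$-decoders with

$$
q\in\{i/k:1\le i<k\},\qquad \xi\in\{2^{1-i}\gamma^2:0\le i\le k+1\}.
$$

**Algorithm 1 (DPC).** At each time $t$:

1. For every $j<k$, obtain each pool member's estimate of $\phi^\star_{t+j}$.
2. Average these estimates with weights proportional to $\exp(-\ell/(2\gamma^2))$. Here $\ell$ is the member's total squared $j$-step error over decision times $t'<t$ with $t'\equiv t\pmod{j+1}$. Call the average $\psi_j$.
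3. Set $\psi_j=0$ for $j\ge k$ and apply $u_t=u^\star(x_t;\psi)$.

The errors in step 2 are available because $t'+j<t$. This is the interleaving method for delayed feedback [19], also used in [1]. Each step requires one MPC solve and a number of vector operations polynomial in $k$. Feasibility holds because $u_t\in\mathsf U(x_t)$.

## IV. Main Results

### A. Minimax Control Guarantee

Let $\mathcal E_{\rm P}=\sum_{t<T}\sum_{j<k}\theta^j\|\phi_{t+j|t}-\phi^\star_{t+j}\|^2$. Define $\mathcal E_{\rm N}$ in the same way for the nominal values.

**Theorem 1.** Under Assumption 1, DPC satisfies the following for all $k,T\ge1$.

(a) In every $(q,r)$-environment,

$$
\mathbb E[J(\pi_{\rm DPC})-J^\star]\le C\big(T\Lambda_\alpha(q,r)+k\big).
$$

(b) If $b\ge2$ and every $b$ consecutive rounds contain an $r$-accurate forecast, then

$$
J(\pi_{\rm DPC})-J^\star\le C\big(T\Lambda_\alpha(1/b,r)+k\big).
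$$

(c) For arbitrary forecasts,

$$
J(\pi_{\rm DPC})-J^\star\le C\big(\min\{\mathcal E_{\rm P},\mathcal E_{\rm N}\}+\theta^kT+k\big).
$$

When $J^\star=\Omega(T)$, part (a) bounds the expected cost ratio by $1+O(\Lambda_\alpha+k/T)$. The errors of the corrupted forecasts do not enter.

*Proof.* For $\eta$-exp-concave losses, exponential weighting with rate $\eta$ has regret at most $\eta^{-1}\ln|\mathcal P|$ against every expert [20, Section 3.3]. Squared distance on $\Phi$ is exp-concave with $\eta=1/(2\gamma^2)$. For each $j$, DPC runs $j+1$ copies of this method. Lemma 1(a) and (c) therefore give, for every pool member $\hat\phi$,

$$
J(\pi_{\rm DPC})-J^\star\le C\sum_{j\ge0}\theta^j\sum_{t<T}\|\hat\phi_{t+j|t}-\phi^\star_{t+j}\|^2+C\ln|\mathcal P|. \tag{6}
$$

Since $|\mathcal P|=O(k^2)$, choosing the learned or nominal member proves (c).

For (a), first suppose that $q<1/k$ or $1/2<q<1/2+1/k$. Taking $L=k+1$ gives $\Lambda_\alpha(q,r)\ge\gamma^2e^{-8\alpha}$. The claim then follows because $\mathcal A$ is bounded.

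Otherwise let $q'=\lfloor qk\rfloor/k$. Then $q'\ge q/2$, and $q'$ falls in the same case of (4) as $q$. For $L\le k+1$, the two exponents in (4) differ by at most $8\alpha$. If $q\le1/2$, we also have $\ln(1/q')\le2\ln(1/q)$. The supremum defining $\Lambda_\alpha$ is attained at some $L\le k+1$, so

$$
\Lambda':=\Lambda_\alpha(q',r)\le C\Lambda_\alpha(q,r).
$$

Because $2^{-k}\gamma^2\le\Lambda'\le2\gamma^2$, some level $\xi$ in the pool lies in $[\Lambda',2\Lambda']$. For this level, $r\le r^{q',\xi}$ entrywise and $\Lambda_\alpha(q',r^{q',\xi})\le\xi$.

After independently thinning the sound labels, the environment is a $(q',r^{q',\xi})$-environment. Substitute (5) for the corresponding decoder into (6). The series $\sum_j(j+1)^2\theta^je^{\alpha j}$ converges, which proves (a).

For (b), repeat the argument with $q=1/b$. The selected decoder has batches of length at least $b$, so the deterministic part of Lemma 2 applies. ∎

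**Theorem 2.** Under Assumptions 1 and 2, for every $k$, every profile $r$ and every $q\in(0,1)$,

$$
\Delta(q,r)\ge c_0\sup_{L\ge1}(1-q)^{L-1}r_L^2. \tag{7}
$$

Moreover, for $q\le1/2$,

$$
c_0\,\Lambda_2(q,r)\le\Delta(q,r)\le C\,\Lambda_\alpha(q,r). \tag{8}
$$

*Proof.* The upper bound follows from Theorem 1. For the lower bounds, fix $L$ and choose $z_0,z_1\in\Phi_0$ at distance

$$
a=r_L\operatorname{length}(\Phi_0)/\gamma\le r_L.
$$

All true parameters will lie in $\{z_0,z_1\}$, and all nominal values will be zero.

We use the following observation. Condition on the policy's randomness, all forecasts, and all true parameters except $\phi_\tau^\star$, where $\tau\ge j_0$. This fixes the state and action at time $\tau-j_0$. Suppose $\phi_\tau^\star$ remains uniform on $\{z_0,z_1\}$. The two possible optimal actions are at least $\sigma a$ apart, so Lemma 1(b) gives

$$
\mathbb E[\mathcal A_{\tau-j_0}\mid\cdot\,]\ge\mu\sigma^2a^2/8. \tag{9}
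$$

*Withholding information.* Draw the parameters independently and uniformly, and independently of the labels. A sound forecast reports the truth at leads below $L$ and reports $z_0$ in the rest of its window. It is $r$-accurate. Every other forecast reports $z_0$ throughout.

With probability at least $(1-q)^{L-1}$, none of the $L-1$ rounds ending at $\tau$ is sound. On that event, no forecast depends on $\phi^\star_\tau$. Condition also on the labels, apply (9), and sum over $\tau$. Lemma 1(a) gives (7).

*Imitating sound forecasts.* Let $q\le1/2$ and $n=\lfloor\log_2(1/q)\rfloor$. Divide time into periods of length $L+n$. Each period contains $L$ copies of $z_0$, followed by an independent uniform word in $\{z_0,z_1\}^n$. Draw the labels independently of these words.

Each forecast selects a word for the period in which it is issued. Within its window, it reports that word at the last $n$ times of the period and reports $z_0$ elsewhere. A sound forecast selects the true word. It is $r$-accurate because the words of later periods have leads greater than $L$.

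With $N=2^n\le1/q$, each remaining forecast independently selects

$$
\text{the true word with probability }\frac{1/N-q}{1-q},\qquad
\text{each other word with probability }\frac{1/N}{1-q}. \tag{10}
$$

After averaging over the hidden labels, the selected words are independent and uniform, whatever the true sequence. The whole forecast stream is thus independent of the truth, and (9) applies $n$ times per period. Since $\frac12\log_2(1/q)\le n\le1/q$,

$$
\Delta(q,r)\ge\frac{\mu\sigma^2a^2}{8}\,\frac n{L+n}\ge c_0\,r_L^2\,\frac{\ln(1/q)}{L+1/q}.
$$

Combine this with (7) and the inequality $(1-q)^{L-1}\ge e^{-2qL}$. Taking the supremum over $L$ proves (8). ∎

**Corollary 1.** Suppose Assumptions 1 and 2 hold.

(a) For fixed $q\le1/2$, we have $\Delta(q,r)=\Theta(\sup_Lr_L^2/L)$, with constants depending only on $q$ and the plant.

(b) For the exact profile, $q\le1/2$ and $k\ge\frac2{\alpha q}\ln\frac1q$, we have $\Delta=\Theta(\ln(1/q)/k)$, with constants depending only on the plant.

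(c) For the exact profile and fixed $q\in(1/2,1)$, we have $\Delta=e^{-\Theta(k)}$ as $k\to\infty$.

*Proof.* In (a), both weights in (8) are of order $1/L$. For the exact profile, every supremum is attained at $L=k+1$. In (b), the condition on $k$ implies $k\ge1/q$ and

$$
e^{-\alpha qk}\le qe^{-\alpha qk/2}\le 2/(\alpha k),
$$

so (8) gives the claim. Part (c) follows from Theorem 1(a) and (7). ∎

For example, suppose sound forecasts lose accuracy like a random walk, with $r_L=\min\{\gamma,\delta\sqrt L\}$ for $L\le k$ and $0<\delta\le\gamma$. For fixed $q\le1/2$, part (a) gives $\Delta=\Theta(\delta^2+1/k)$. By (7), a loss of order $\delta^2$ is unavoidable however close $q$ is to one. Once $k\ge\delta^{-2}$, corrupting any fixed fraction below one therefore costs only a constant factor.

### B. Revisit LQC

For LQC, the leading constant splits into a plant factor and a combinatorial factor. The plant factor is the squared Hankel gain

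$$
D^2=\max_{\phi,\psi\in\Phi^{\mathbb N}}\ \sum_{i\ge0}\Big\|\sum_{j\ge0}G_{i+j}(\phi_j-\psi_j)\Big\|^2. \tag{11}
$$

It measures how far apart two optimal action histories can be before their disturbances are distinguishable. The maximum exists by compactness and the decay of $G_j$.

The combinatorial factor is defined by $\beta_1=0$ and

$$
\beta_N=\max_{1\le n<N,\ 0\le p\le1}\big\{4p(1-p)+p\beta_n+(1-p)\beta_{N-n}\big\}. \tag{12}
$$

Its first values are $0,\ 1,\ 25/16,\ 2$.

**Theorem 3.** For LQC with the exact profile and any fixed $q\in(0,1)$,

$$
\boxed{\ \lim_{k\to\infty}k\,\Delta(q,r)=\frac{D^2}{4}\,\beta_{\lfloor1/q\rfloor}.\ }
$$

The sequence $\beta_N$ is strictly increasing and satisfies $\lfloor\log_2N\rfloor\le\beta_N\le\log_2N$. In particular, if $D>0$, the limit jumps at every $q=1/N$ with $N\ge2$.

The policy attaining this limit knows $q$ and differs from DPC. It hedges among a short list of futures, using the next lemma, which is proved in Appendix C.

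**Lemma 3.** For any horizon $H$ and any nonempty list of at most $N$ sequences in $\Phi^{\mathbb N}$, there is a deterministic rule choosing $v_t$ from $\phi_0,\dots,\phi_{t-1}$ such that every listed sequence $\phi$ satisfies

$$
\sum_{t<H}\|v_t-y(\phi_{t:})\|^2\le\beta_ND^2/4.
$$

*Proof of Theorem 3.* We begin with the properties of $\beta_N$. Strict monotonicity follows by induction: take a maximizer for $N-1$ in (12), and enlarge a part of positive probability by one. Equal splitting gives $\beta_{2N}\ge1+\beta_N$, and hence the lower estimate.

For the upper estimate, use the standard inequality $4p(1-p)\le-p\log_2p-(1-p)\log_2(1-p)$. By induction and concavity, the expression in (12) is at most

$$
p\log_2\frac np+(1-p)\log_2\frac{N-n}{1-p}\le\log_2N.
$$

From now on, let $N=\lfloor1/q\rfloor$, so that $1/(N+1)<q\le1/N$.

*Upper bound.* Let $m=\lceil\sqrt k\rceil$. After the first $m$ rounds, operate in blocks of length $H=k-2m$.

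At the start $t_0$ of a block, the newest $m$ forecasts all cover $[t_0,t_0+H+m-1]$. Restrict them to this interval and extend them by zeros. List the sequences that occur more than $m/(N+1)$ times. There are at most $N$ of them. Follow the rule of Lemma 3, and play $v=0$ if no listed sequence agrees with the observations.

By Hoeffding's inequality, the truncated true sequence is listed except with probability at most

$$
\exp\big(-2m(q-1/(N+1))^2\big).
$$

A failed block costs $O(k)$, so failures contribute $o(1)$ in expectation per block. Within a block, truncation changes each target $y(\phi^\star_{t:})$ by $O(\theta^m)$. By (2) and the triangle inequality, the expected sum of advantages in a block is at most

$$
\Big(\tfrac12D\sqrt{\beta_N}+O(\sqrt k\,\theta^m)\Big)^2+o(1).
$$

Since $H/k\to1$, we obtain $\limsup_k k\Delta\le\beta_ND^2/4$.

*Lower bound.* The case $N=1$ is immediate. For $N\ge2$, unfolding (12) yields a binary tree with $N$ leaves and branching probabilities $p_\nu$ such that

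$$
\sum_\nu\mathbb P(\nu)\,4p_\nu(1-p_\nu)=\beta_N. \tag{13}
$$

Here $\mathbb P(\nu)$ is the probability of reaching the internal node $\nu$.

Let $\phi,\psi$ attain (11), and now fix an integer $m$ independent of $k$. Encode each leaf by $N$ slots of length $2m$. A slot contains $m$ zeros, followed by the first $m$ entries of $\phi$ or $\psi$ according to the corresponding turn on the path to the leaf. Slots after the end of the path contain only zeros.

Each period consists of $k$ zeros followed by the code of a leaf, drawn independently from the tree's distribution. Each forecast selects a leaf, reports the current period accordingly, and reports zeros beyond it. Sound forecasts select the true leaf. They are exact because the next period begins with $k$ zeros. The other forecasts select leaves by (10), which is valid because $q\le1/N$. The forecast stream is again independent of the truth.

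Condition on all forecasts, the policy's randomness, earlier periods, and the path reaching $\nu$. Let $s$ be the first time in the second half of the slot for $\nu$. The actions $v_{s-i}$ for $0\le i<m$ are then fixed. For the two possible turns at $\nu$, the conditional means of $y(\phi^\star_{s-i:})$ differ by

$$
d_i=\sum_{j\ge0}G_{i+j}(\phi_j-\psi_j)+O(\theta^m).
$$

By the law of total variance, the conditional expected advantage over these $m$ times is at least

$$
p_\nu(1-p_\nu)\sum_{i<m}\|d_i\|^2\ge p_\nu(1-p_\nu)(D^2-\epsilon_m),
$$

where $\epsilon_m\to0$ as $m\to\infty$, uniformly in $k$ and $\nu$.

Different slots use disjoint times. Summing with (13) gives

$$
\Delta\ge\frac{\beta_N(D^2-\epsilon_m)}{4(k+2mN)}.
$$

Let $k\to\infty$ and then $m\to\infty$. ∎

## V. A Worked Example

Take the scalar plant $A=B=Q=1$, $R=2$, with $\Phi=[-1,1]$. Then $P=2$, $F=1/2$, $G_j=-2^{-j}$ and $D^2=64/3$. Theorem 3 gives the following values.

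| $q$ | $(1/2,1)$ | $(1/3,1/2]$ | $(1/4,1/3]$ | $(1/5,1/4]$ |
|---|---|---|---|---|
| $\lim k\Delta$ | $0$ | $16/3$ | $25/3$ | $32/3$ |

Now let $\phi_t^\star\equiv1$, with zero nominal values. Let sound forecasts be exact and all others be zero. On a corrupted round, every mixture of the newest forecast and the nominal values is zero. Confidence-based MPC therefore plays $v_t=0$, while $y(\phi^\star_{t:})=-2$.

Hence every confidence sequence has expected excess cost at least $4(1-q)T-O(1)$, for every $k$. For fixed $q$, DPC has expected excess cost $O(T/k+k)$.

The example also clarifies the scope of [1, Theorem 4]. Its error measure $\varpi$ is asymptotic to $(1-q)kT$ here as $T\to\infty$. That statement therefore cannot hold as an excess-cost lower bound for all policies on a given instance. Its proof considers only policies with a fixed confidence.

## VI. Conclusion

For regular, nondegenerate plants, the total prediction error does not determine the cost of intermittent corruption. When $q\le1/2$ is fixed, that cost is set, up to constants, by the largest squared error of a sound forecast per unit of lead time. For LQC with exact sound forecasts, the corrupted stream is asymptotically worth one list of $\lfloor1/q\rfloor$ possible futures per window.

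These gains rely on accurate forecasts being spread over time, through independence or bounded gaps. For persistent errors we have only Theorem 1(c). We have not matched the constants inside the exponential terms. The exact leading constant remains open for nonlinear plants and for inexact sound forecasts.

## Appendix

### A. Proof of Lemma 1

The stage cost at time $t$ equals

$$
\mathcal A_t+g(\phi^\star_{t:})+V(x_t;\phi^\star_{t:})-V(x_{t+1};\phi^\star_{t+1:}).
$$

Thus $J(\pi)=\sum_t\mathcal A_t+\sum_tg(\phi^\star_{t:})+O(1)$. The advantages are nonnegative, and a clairvoyant controller can make all of them zero. This proves (a).

Part (b) follows from strong convexity and first-order optimality on $\mathsf U(x)$.

For (c), put $u=u^\star(x;\psi)$ and $u'=u^\star(x;\phi)$. Let $\delta$ be the left side of (1) at $u$. Optimality of $u$ gives $\nabla_u\mathcal Q(x,u;\psi)^\top(u'-u)\ge0$. Hence

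$$
\mathcal Q(x,u';\phi)-\mathcal Q(x,u;\phi)\ge-\delta\|u'-u\|+\frac\mu2\|u'-u\|^2\ge-\frac{\delta^2}{2\mu}.
$$

By (1) and Cauchy–Schwarz, $\delta^2\le C_0^2(1-\theta)^{-1}\sum_j\theta^j\|\phi_j-\psi_j\|^2$. ∎

### B. Proof of Lemma 2

Write $\Lambda=\Lambda_\alpha(q,r)$, $\tau=t+j$ and $a_t=\|\hat\phi_{\tau|t}-\phi^\star_\tau\|$. If $j\ge k$, then $a_t^2\le r_{j+1}^2\le\Lambda e^{\alpha(j+1)}$, which suffices. So assume $j<k$. The times $t<k$ contribute at most $k\gamma^2$.

**Case 1: $q\le1/2$.** For a completed batch $\mathcal B$, let $n_{\mathcal B}(t)$ count its forecasts that are alive at time $t$. Let $m_{\mathcal B}$ count those among them that also satisfy (3) at $\tau$. Then

$$
n_{\mathcal B}(t+j+1)\le m_{\mathcal B}\le n_{\mathcal B}(t). \tag{14}
$$

*Step 1: the winning score.* We claim that

$$
S(\hat\phi_{\tau|t})\ge\prod_{\mathcal B}(1+m_{\mathcal B}). \tag{15}
$$

Suppose some forecast counted by the $m_{\mathcal B}$ has lead at most $k$. Take the value of the newest such forecast as a candidate. Every counted forecast supports it, by the triangle inequality and monotonicity of $r$. If there is no such forecast, every counted forecast has tolerance $\gamma$ and supports every candidate. In both cases (15) follows.

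*Step 2: large errors expose many forecasts.* Call a completed batch *separating* if it contains an $r$-accurate forecast and $3r_{\tau-s+1}<a_t$ for all its rounds $s$. Let $h_t$ be the number of separating batches.

In a separating batch, no forecast both supports $\hat\phi_{\tau|t}$ and counts toward $m_{\mathcal B}$. Also $n:=n_{\mathcal B}(t)\ge1$, because accurate forecasts always stay alive. Therefore

$$
\big(1+N_{\mathcal B}(\hat\phi_{\tau|t})\big)(1+m_{\mathcal B})\le(1+n/2)^2\le\tfrac9{16}(1+n)^2.
$$

In any other batch, the left side is at most $(1+n_{\mathcal B}(t))^2$. Multiply over batches, apply (15), and take logarithms. With (14), this gives

$$
h_t\ln\tfrac43\le\sum_{\mathcal B}\Big[\ln\big(1+n_{\mathcal B}(t)\big)-\ln\big(1+n_{\mathcal B}(t+j+1)\big)\Big].
$$

After a batch is completed, $\ln(1+n_{\mathcal B}(t))$ is nonincreasing and lies in $[0,\ln(1+b)]$. When we sum over $t$, each decrease is counted at most $j+1$ times. At most $T/b$ batches are completed, so

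$$
\sum_{t<T}h_t\le4(j+1)\frac Tb\ln(1+b). \tag{16}
$$

*Step 3: conversion to squared error.* Let $t\ge k$, and number the completed batches backward from 1. All leads at $\tau$ in batch $i$ are at most $j+(i+1)b$.

Let $I_t$ be the largest $i\ge1$ with $3r_{j+(i+1)b}<a_t$, or zero if there is none. Any such $i$ has $(i+1)b\le k$, so batches $1,\dots,I_t$ exist. By maximality,

$$
a_t\le3r_{j+(I_t+2)b}.
$$

Let $Z_t$ be the largest $i\ge0$ such that batches $1,\dots,i$ exist and at most $i/4$ of them contain an accurate forecast. If $I_t\le Z_t$, then $a_t\le3r_{j+(Z_t+2)b}$.

Otherwise $I_t\ge1$ and $h_t>I_t/4$. With $M=\sup_{L\ge b}r_L^2/L$, we then have

$$
a_t^2\le9M\big(j+(I_t+2)b\big)\le36M(j+3)\,b\,h_t.
$$

Combining the two cases with (16) gives

$$
\sum_{k\le t<T}a_t^2\le9\sum_{k\le t<T}r^2_{j+(Z_t+2)b}+144(j+1)(j+3)\,TM\ln(1+b). \tag{17}
$$

By (4), $M\le2\Lambda/\ln(1/q)$. Also $1+b\le2+1/q\le q^{-2}$. Thus $M\ln(1+b)\le4\Lambda$.

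Each batch independently contains a sound forecast with probability at least $1-1/e$. Hoeffding's inequality gives $\mathbb P(Z_t=i)\le e^{-i/4}$. Using $r_L^2\le\Lambda e^{\alpha qL}$, $qb\le2$ and $\alpha\le1/16$, we get

$$
\mathbb E\,r^2_{j+(Z_t+2)b}\le\Lambda e^{\alpha j}\sum_{i\ge0}e^{-i/4+2\alpha(i+2)}\le C\Lambda e^{\alpha j}.
$$

Substitution in (17) proves (5). If every batch contains an accurate forecast, then $Z_t=0$ and no expectation is needed.

**Case 2: $q>1/2$.** Fix $t\ge k$. Let $Z$ be the largest $i\in\{0,\dots,k-j\}$ such that at most half of the newest $i$ forecasts are sound.

For $Z<i\le k-j$, every sound value among the newest $i$ qualifies in step 1 of Procedure 2. Every qualifying value is within $2r_{j+i}$ of a sound one. Hence

$$
\|z_i-\phi^\star_\tau\|\le3r_{j+i}.
$$

This also holds for $i=k-j+1$, since $r_{k+1}=\gamma$. The index $Z+1$ therefore passes the test in step 3. The returned value is within $6r_{j+Z+1}$ of $z_{Z+1}$, so $a_t\le9r_{j+Z+1}$.

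Let $d_i$ be the number of unsound forecasts minus the number of sound ones among the newest $i$. The process $Y_i=(q/(1-q))^{d_i/2}$ is a nonnegative supermartingale, and

$$
\mathbb EY_i=\big(2\sqrt{q(1-q)}\big)^i\le e^{-(2q-1)^2i/2}.
$$

If $Z\ge i$, then $Y_{i'}\ge1$ for some $i'\ge i$. With $\eta=\alpha(2q-1)^2$, the maximal inequality gives $\mathbb P(Z\ge i)\le e^{-2\eta i}$. Integrating this tail yields $\mathbb Ee^{\eta Z}\le2$. Finally, $r_L^2\le\Lambda e^{\eta L}$ implies

$$
\mathbb Ea_t^2\le162\,\Lambda e^{\alpha(j+1)},
$$

which proves (5). ∎

### C. Proof of Lemma 3

A rule assigns a vector in the action ball to each of finitely many prefixes. Each listed sequence gives a continuous convex loss in these vectors. By the minimax theorem, it suffices to bound the least expected loss under every prior on the list.

Fix a prior. Let $\mathcal F_t$ be generated by $\phi_0,\dots,\phi_{t-1}$, and put $y_t=y(\phi_{t:})$. The best rule is $v_t=\mathbb E[y_t|\mathcal F_t]$. By orthogonality of martingale increments, its expected loss is at most

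$$
\sum_{s\ge0}\mathbb E\sum_{t\le s}\big\|\mathbb E[y_t|\mathcal F_{s+1}]-\mathbb E[y_t|\mathcal F_s]\big\|^2. \tag{18}
$$

Consider a prefix $\nu$ of length $s$ whose one-step extensions $a$ have conditional probabilities $p_a$. The conditional mean sequences $\mathbb E[\phi|a]$ lie in $\Phi^{\mathbb N}$ and agree before time $s$. By linearity of $y$ and (11), the stacked vectors $\mathbf y_a=(\mathbb E[y_t|a])_{t\le s}$ are at mutual distance at most $D$. Their variance is therefore

$$
\frac12\sum_{a,a'}p_ap_{a'}\|\mathbf y_a-\mathbf y_{a'}\|^2\le\frac{D^2}2\Big(1-\sum_ap_a^2\Big).
$$

So (18) is at most $D^2\Gamma/4$, where

$$
\Gamma=\sum_\nu\mathbb P(\nu)\,2\Big(1-\sum_ap_a^2\Big).
$$

We show by induction that $\Gamma\le\beta_N$ for a prior supported on $N$ sequences. This suffices because $\beta_N$ is increasing. For one sequence, $\Gamma=0$.

Otherwise go to the first branching prefix. Separate one extension, with probability $p$ and $n$ sequences, from the rest. Let $\Gamma_1$ and $\Gamma_2$ be the values for the two conditional priors. Writing $p'_a=p_a/(1-p)$ for the remaining extensions, we have

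$$
2\Big(1-\sum_ap_a^2\Big)=4p(1-p)+(1-p)^2\cdot2\Big(1-\sum_ap_a'^2\Big).
$$

Since $(1-p)^2\le1-p$, it follows that

$$
\Gamma\le4p(1-p)+p\Gamma_1+(1-p)\Gamma_2\le4p(1-p)+p\beta_n+(1-p)\beta_{N-n}\le\beta_N.\qquad∎
$$

### D. A Class of Nonlinear Constrained Plants

**Proposition 1.** Let $\mathsf X$ and $\mathsf U(x)\equiv\mathsf U$ be compact convex sets with nonempty interior. Let $f$ and $\tilde c$ be $C^2$ near $\mathsf X\times\mathsf U\times\Phi$, with first and second derivatives bounded there by $K_0\ge1$. Suppose $f$ maps this set into $\mathsf X$ and $\|\partial_xf\|\le\theta_0<1$. Then Assumption 1 holds for $c=\tilde c+\frac\varrho2\|u\|^2$ whenever $\varrho$ exceeds a threshold depending only on $K_0$ and $\theta_0$.

*Proof.* Set

$$
\theta=\frac{1+\theta_0}2,\qquad \ell_0=\frac{K_0}{1-\theta_0},\qquad K_1=K_0(1+\ell_0),
$$

$$
\ell_1=\frac{K_1+1}{1-\theta_0^2},\qquad K_2=K_1+K_0^2\ell_1,\qquad \ell_2=K_2+1.
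$$

Let $\mathcal V$ contain the functions $V$, differentiable in $x$, that satisfy $V(x_0;\cdot)=0$, $\|\nabla V\|\le\ell_0$ and

$$
\|\nabla V(x;\phi)-\nabla V(x';\psi)\|\le\ell_1\|x-x'\|+\ell_2\sum_j\theta^j\|\phi_j-\psi_j\|.
$$

This set is nonempty and convex. By the Arzelà–Ascoli theorem it is compact in the uniform norm.

Take $V\in\mathcal V$ and form $\mathcal Q$. By the chain rule, $\nabla_x\mathcal Q$ and $\nabla_u\mathcal Q-\varrho u$ are $K_2$-Lipschitz in each of $x$, $u$ and $\phi_0$. For $\nabla_x\mathcal Q$ as a function of $x$, the constant improves to $K_1+\theta_0^2\ell_1$.

Put $\delta=\sum_{j\ge1}\theta^{j-1}\|\phi_j-\psi_j\|$. Changing the later parameters moves $\nabla_x\mathcal Q$ by at most $\theta_0\ell_2\delta$ and $\nabla_u\mathcal Q$ by at most $K_0\ell_2\delta$. Thus (1) holds, and $\mathcal Q$ is strongly convex in $u$ with $\mu=\varrho-K_2$.

Choose $\varrho$ so that $\mu\ge\max\{K_2^2,\ K_0K_2/(\theta-\theta_0)\}$. Between $(x,\phi)$ and $(x',\psi)$, the minimizer over $\mathsf U$ moves by at most

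$$
\mu^{-1}\big(K_2\|x-x'\|+K_2\|\phi_0-\psi_0\|+K_0\ell_2\delta\big).
$$

By Danskin's theorem, the gradient of $\min_u\mathcal Q$ is $\nabla_x\mathcal Q$ at the minimizer. Its norm is at most $K_0+\theta_0\ell_0=\ell_0$, and it changes by at most

$$
(K_1+\theta_0^2\ell_1+1)\|x-x'\|+(K_2+1)\|\phi_0-\psi_0\|+\theta\ell_2\delta.
$$

These are exactly the bounds defining $\mathcal V$. Hence the continuous map

$$
V\mapsto\min_u\mathcal Q(x,u;\phi)-\min_u\mathcal Q(x_0,u;\phi)
$$

sends $\mathcal V$ into itself. Schauder's theorem gives a fixed point. It satisfies Assumption 1 with $g(\phi)=\min_u\mathcal Q(x_0,u;\phi)$. ∎
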